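# Approximation Schemes for Continuous Edit Distance Barycenters of Regular Time-varying Persistence Diagrams of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycenters of time-varying persistence diagrams (TVPDs) under the Continuous Edit Distance (CED) are currently computed by geodesic descent, with no guarantee on the result. We show that these solvers can miss the optimal Fréchet energy by a factor arbitrarily close to 4. We then give a polynomial-time approximation scheme for any number of piecewise-constant inputs of any length. Three quantities are held fixed: the gap penalty $\beta$, the number $p$ of pairs per input diagram, and a regularity parameter $\Lambda$, which bounds the range of the diagram norms and the local variation of the inputs. For Lipschitz inputs with norms in a fixed positive range, $\Lambda$ depends neither on the duration nor on the subdivision step, so alignments are not confined to a band of constant width. The scheme rests on a sampling theorem: $\mathrm{poly}(p,\Lambda,1/\beta,1/\varepsilon)$ inputs determine a $(1+\varepsilon)$-approximate barycenter of the whole set. Under the same assumptions, we obtain approximation schemes for $K$-means with fixed $K$, and for Euclidean time series in any dimension.

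**Index Terms.** Topological data analysis, time-varying data, edit distance, Fréchet mean, approximation scheme.

## I. Introduction

An ensemble of time-varying datasets can be summarized by one TVPD per member. Its members usually go through similar events at different times, so they must be aligned before they are averaged. Tchitchek, Kissi and Tierny [1] introduced the CED for this purpose, together with two barycenter solvers and a clustering pipeline.

A barycenter requires choosing the average and all its alignments at once. Dynamic programming does this in time exponential in the number of inputs. The best input is within a factor 4 of the optimal energy, by the triangle inequality. To our knowledge, no better polynomial-time guarantee was available for large ensembles.

This paper reduces the factor to $1+\varepsilon$ for regular inputs of bounded diagram size. The main difficulty is statistical. A candidate has as many degrees of freedom as time steps, and it is realigned with each input, so it might overfit any small sample. We prove that it cannot.

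### A. Related work

Earlier work falls into two groups.

**(i) Topological methods.** Turner et al. [2] compute local minimizers of the Fréchet energy of static diagrams. Faster methods appear in [3], [4]. Munch et al. [5] average vineyards at equal times, without alignment. The solvers of [1] align the inputs and guarantee that the recorded energy does not increase.

**(ii) Elastic dissimilarities.** The CED extends the Edit distance with Real Penalty [6]. Exact means under elastic dissimilarities take time exponential in the number of series [7], [8]. The problem is NP-hard for dynamic time warping [9] and for median strings [10]. The best-input bound has been improved for medians of permutations [11], and approximation schemes exist for Fréchet-distance centers with a constant number of vertices [12].

The closest result is that of Li, Ma and Wang [13]. They give an approximation scheme for consensus alignment over a finite alphabet, within a constant number of diagonals. We borrow their idea of combining windows with sampling. Here the alphabet is a continuum, the distances are squared, and the number of relevant diagonals grows as the subdivision step decreases.

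Sampling for means goes back to [14]. We discard outliers before sampling, as in [15]. The penalized suprema in Lemma B.1 are offset Rademacher averages in the sense of [16].

### B. Contributions

For regular inputs with at most $p$ pairs per diagram, this paper provides:

- *A sampling theorem:* a sample whose size is independent of the number, duration and resolution of the inputs preserves the Fréchet energy (Theorem III.3).
- *An approximation scheme for barycenters:* for fixed $p,\Lambda,\beta,\varepsilon$, its running time is linear in the number of inputs and polynomial in their length (Theorem IV.3).
- *A lower bound for geodesic descent:* both solvers of [1] can lose a factor $4-o(1)$, already for $p=1$ and $\Lambda=2$ (Proposition IV.1).
- *Two applications:* clustering with a fixed number of clusters, and Euclidean series of any dimension (Section V).

## II. Preliminaries

### A. Continuous edit distance

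Let $W$ be the 2-Wasserstein distance between persistence diagrams. As in the experiments of [1], deletions go to the empty diagram $\varnothing$. Fix $\Delta>0$, $\alpha\in(0,1)$ and $\beta\in(0,1]$, and put $a=\alpha/(1-\alpha)$.

A *subdivision* $x=(\tau,f)$ has a start time $\tau$ and a map $f$ from $[0,1]$ to diagrams. Define

$$d(x,x')=\int_0^1W(f(u),f'(u))\,du+a|\tau-\tau'|,\qquad \|x\|=\int_0^1W(f(u),\varnothing)\,du .$$

The norm is 1-Lipschitz for $d$. An *assignment* between two finite sequences of subdivisions is an order-preserving partial matching. It pays $d(x,y)$ for each matched pair and $\beta\|x\|$ for each unmatched subdivision. Let $c(X,Y)$ be the least cost. Then

$$\mathrm{CED}^\Delta_{\alpha,\beta}=(1-\alpha)\Delta\cdot c .$$

Composing assignments and using $\beta\|x\|\le d(x,y)+\beta\|y\|$ proves the triangle inequality for all sequences, including empty ones. Unmatching a pair $(x,v)$ raises the cost by

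$$\beta\|x\|+\beta\|v\|-d(x,v)\le2\|v\|. \tag{1}$$

A *candidate* is a sequence whose start times increase by at least $\Delta$. We take each $f$ to be a step function whose values are finite diagrams. We also allow empty diagrams and the empty sequence. By approximation, these conventions do not change the infimum of the energy over the TVPDs of [1].

### B. Input data

The inputs are candidates $V_1,\dots,V_N$ with at most $n$ subdivisions each, where $n\ge2$. Each input subdivision is constant, as in the practical setting of [1], and its diagram has at most $p$ pairs. The inputs need not share a time grid or a duration. We minimize

$$\mathcal E(X)=\frac1N\sum_{i=1}^Nc(X,V_i)^2,\qquad \mathcal E^*=\inf_X\mathcal E(X).$$

The size and length of $X$ are unrestricted. We write $\mathcal E_S$ for the same mean over a multiset $S$ of inputs.

**Definition II.1.** The inputs are *$(w,\Lambda)$-regular*, with $w>0$ and $\Lambda\ge1$, if:

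- every input subdivision has norm in $[w,\Lambda w]$;
- for every input and every time interval of length $w/a$, the $W$-distances between consecutive subdivisions starting in that interval sum to at most $\Lambda w$.

Every finite set of inputs with nonempty diagrams is regular for some $\Lambda$. The TVPDs built in [1] by geodesic interpolation are Lipschitz in time. If their Lipschitz constants are at most $\kappa$ and their norms lie in $[w,w']$, then all their discretizations are regular with

$$\Lambda=\max\{w'/w,\ \kappa/a\}.$$

Running times refer to a real RAM with square roots and rounding.

## III. Sampling the Fréchet energy

### A. Overview

Fix regular inputs and $\delta\in(0,1/2)$. Throughout, $C\ge1$ denotes a quantity bounded by a fixed polynomial in $p,\Lambda,1/\beta,1/\delta$, and $\gamma\in(0,1/2]$ denotes an absolute constant. Both may change between occurrences.

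The argument has three layers.

**(i) Windows.** The temporal cost pays for cutting assignments at the boundaries of long time windows.

**(ii) Few statistics per window.** Within a window, an assignment is summarized by a few cuts and thresholds. The error is proportional to the distances involved, however small they are.

**(iii) Summation.** Uniform sampling bounds survive summation over time, with no dependence on the number of terms.

All proofs are in Appendix B.

### B. Clean candidates

Put $q=p+\lceil p/\delta^2\rceil$. A sequence is *clean* if its diagrams have at most $q$ pairs and its subdivisions have norm at least $\delta w$. To *clean* a candidate, keep the $q$ most persistent pairs of each diagram, then remove the subdivisions of norm below $\delta w$.

**Lemma III.1.** If $X'$ is obtained by cleaning $X$, then $c(X',V)\le\frac{1+\delta}{1-\delta}\,c(X,V)$ for every input $V$.

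### C. Localization in time

Put $m=\lceil2\Lambda/\delta\rceil$ and $L=mw/a$. Let $X[t]$ consist of the subdivisions of $X$ that start in the *window* $[t,t+L)$. Define

$$\tilde c(X,V)=\frac1L\int_{\mathbb R}c(X[t],V[t])\,dt .$$

**Lemma III.2.** For every candidate $X$ and input $V$, we have $c(X,V)\le\tilde c(X,V)\le(1+\delta)c(X,V)$.

### D. Uniform bound

**Theorem III.3.** Assume that the inputs are $(w,\Lambda)$-regular, with at most $p$ pairs per diagram. Let $Z$ be an input, and let $I$ be a nonempty collection of inputs at $c$-distance at most $R$ from $Z$. Let $S$ consist of $s$ independent uniform draws from $I$. Then

$$\mathbb E\ \sup_{X\text{ clean},\ c(X,Z)\le R}\big|\mathcal E_S(X)-\mathcal E_I(X)\big|\le(46\delta+Cs^{-\gamma})R^2 .$$

The bound does not involve $N$, $n$ or $\Delta$.

## IV. Continuous edit distance barycenters

### A. Geodesic descent

Both solvers of [1] start at an input and move along geodesics toward inputs.

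**Proposition IV.1.** Let $\beta=1$. For all $N\ge2$, $\alpha$ and $\Delta$, there are $N$ inputs with $p=1$ and $\Lambda=2$ on which every iterate of either solver has energy at least $4(1-1/N)^2\mathcal E^*>0$.

### B. Barycenters of few inputs

**Lemma IV.2.** Given a multiset $S$ of $s$ inputs, a candidate with $\mathcal E_S$ at most $(1+\delta)^2\inf\mathcal E_S$ can be computed in time $(nps/(\beta\delta))^{O(s^2p)}$.

### C. Barycenters of many inputs

Given $\varepsilon\in(0,1)$, put $\eta=\varepsilon/820$ and $\delta=\eta^3/10^4$. Choose $s$ so that $Cs^{-\gamma}\le\delta$ in Theorem III.3.

***Sampled barycenter:***

**(i)** Draw an input $Z$ uniformly. Compute all $r_i=c(Z,V_i)$ and $r=\sqrt{\mathcal E(Z)}$. If $r=0$, return $Z$.

**(ii)** Let $I$ consist of the inputs with $r_i\le r/\eta$. Draw $S$ by taking $s$ independent uniform samples from $I$.

**(iii)** Apply Lemma IV.2 to $S$, clean the result, and return it as $\hat X$.

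**Theorem IV.3.** For $(w,\Lambda)$-regular inputs with at most $p$ pairs per diagram, the algorithm uses $s=\mathrm{poly}(p,\Lambda,1/\beta,1/\varepsilon)$ samples. With probability at least $5/8$,

$$\mathcal E(\hat X)\le(1+\varepsilon)\,\mathcal E^* .$$

Its running time is $O(Nn^2p^3)+n^{\mathrm{poly}(p,\Lambda,1/\beta,1/\varepsilon)}$.

## V. Applications

### A. Topological clustering

The $K$-means objective is $\sum_i\min_{l\le K}c(X_l,V_i)^2$, over candidates $X_1,\dots,X_K$.

**Theorem V.1.** Under the assumptions of Theorem IV.3, a $(1+\varepsilon)$-approximate $K$-means solution can be computed deterministically in time $(Nn)^{K\cdot\mathrm{poly}(p,\Lambda,1/\beta,1/\varepsilon)}$.

The case $K=1$ is a deterministic scheme for barycenters.

### B. Euclidean time series

Replace diagrams by vectors of $\mathbb R^D$, $W$ by the Euclidean distance, and $\varnothing$ by the origin. This covers multivariate time series and vectorized diagrams.

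**Theorem V.2.** For regular Euclidean inputs, Theorems III.3, IV.3 and V.1 hold with the parameter $p$ removed. The dimension contributes only a factor $\mathrm{poly}(D)$ to the running times.

## VI. Limitations

We do not obtain an approximation scheme for unrestricted inputs. The exponent depends on $p$ and $\Lambda$, and we do not prove that this dependence is necessary. The parameter $\Lambda$ is large when an input approaches the empty diagram, or when it oscillates many times and $\alpha$ is small. The polynomial bounds have high degree, and the algorithm has not been implemented.

## VII. Conclusion

For regular inputs of bounded diagram size, CED barycenters and $K$-means clusterings can be approximated arbitrarily well in polynomial time. The number of members needed to average an ensemble is independent of its size, duration and temporal resolution. Removing the dependence on $p$ is the main question left open.

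## Appendix A. Rademacher preliminaries

For a bounded family of vectors $g\in\mathbb R^s$, put

$$\operatorname{Rad}(g)=\mathbb E\sup_g\sum_i\chi_ig_i,$$

where the $\chi_i$ are independent uniform signs. We use the following standard facts; see [17] unless another source is given.

**(A1)** Rad is subadditive, and unchanged by translations and convex hulls. Deleting coordinates does not increase it. Changing each coordinate by at most $e$ changes it by at most $es$.

**(A2)** Suppose that each coordinate is either zero or one common function, with values in an interval of length $2B$. Then $\operatorname{Rad}\le B\sqrt s$.

**(A3)** A family of $M$ vectors in $[-B,B]^s$ has $\operatorname{Rad}\le B\sqrt{2s\ln M}$.

**(A4)** For a family in $[-B,B]^s$, the positive part of the supremum has expectation at most $\operatorname{Rad}+B\sqrt s$, as one sees by subtracting a fixed member. A finite union of such families therefore has Rad at most the sum of these quantities.

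**(A5)** If each $F_i:\mathbb R^H\to\mathbb R$ is $M$-Lipschitz for the maximum norm, then Maurer's inequality [18] gives

$$\operatorname{Rad}\big(F_i(\varphi_{i,1},\dots,\varphi_{i,H})\big)_i\le\sqrt2\,M\sum_{l=1}^H\operatorname{Rad}(\varphi_{i,l})_i .$$

**(A6)** For functions bounded by $B$, the expected largest absolute difference between the true mean and the mean of $s$ independent samples is at most $\frac4s(\mathbb E\operatorname{Rad}+B\sqrt s)$. This is symmetrization, applied after adding the zero function.

**(A7)** A set of $M\ge v$ polynomials of degree at most 2 in $v$ real variables has at most $(O(M))^v$ sign patterns [19].

## Appendix B. Proofs

### 1. Cleaning and localization

*Proof of Lemma III.1.* Let $y'$ be the truncation of a diagram $y$, and let $h$ be the largest distance to the diagonal of a discarded pair. Consider an optimal matching of $y$ with an input diagram $v$. If any pair was discarded, at least $q-p$ retained pairs go to the diagonal. Hence $W(y,v)\ge h\sqrt{q-p}$.

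Send to the diagonal the pairs of $v$ whose partners were discarded. Minkowski's inequality gives

$$W(y',v)\le W(y,v)+h\sqrt p\le(1+\delta)W(y,v).$$

Truncation does not increase norms. If a removed subdivision was matched to $v$, that match cost at least $(1-\delta)\|v\|$. Leaving $v$ unmatched costs at most $\|v\|$. ∎

*Proof of Lemma III.2.* The quantity $\tilde c$ is the expected sum of the window distances, for a uniformly shifted partition of time into windows. Concatenating assignments gives $c\le\tilde c$.

Conversely, take an optimal assignment. The partition separates a matched pair $(x,v)$ with probability at most $|\tau_x-\tau_v|/L\le d(x,v)/(mw)$. By (1), unmatching that pair costs at most $2\Lambda w$. The expected increase is therefore at most $(2\Lambda/m)c\le\delta c$. ∎

### 2. Summation

Let $(\mathcal X,\rho)$ be a pseudometric space and $\mathcal V\subset\mathcal X$. Call $\psi:\mathcal X\times\mathcal V\to\mathbb R$ *thin* if it is 1-Lipschitz in each variable and has the following property. For all $s$ and $R$, and all $z,v_1,\dots,v_s\in\mathcal V$ with $\rho(z,v_i)\le R$,

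$$\operatorname{Rad}\{(\psi(x,v_i))_i:\ x\in\mathcal X,\ \rho(x,z)\le R\}\le CRs^{1-\gamma}.$$

**Lemma B.1.** Let $\nu$ be a measure on $T\subset\mathbb R$. For $t\in T$, let $\psi_t$ be thin on $(\mathcal X_t,\mathcal V_t,\rho_t)$, with common constants $C,\gamma$. Fix $z_t,v_{i,t}\in\mathcal V_t$ and intervals $J_1,\dots,J_s$. Consider a family of maps $t\mapsto x_t\in\mathcal X_t$. Suppose that, for all its members and all $i$,

$$\int\rho_t(x_t,z_t)\,d\nu\le R,\qquad\int\rho_t(v_{i,t},z_t)\,d\nu\le R,$$

and that the functions below are integrable. Then

$$\operatorname{Rad}\Big(\int_{J_i}\psi_t(x_t,v_{i,t})\,d\nu\Big)_i=O\big(CRs^{1-\gamma/3}\big).$$

In our applications, the integrands are step functions with bounded support.

*Proof.* Omit the index $t$, and write

$$\psi(x,v_i)=\psi(z,v_i)+[\psi(x,z)-\psi(z,z)]+g_i(x).$$

The first term does not depend on $x$.

The second term does not depend on $i$, and its absolute value integrates to at most $R$. The vector $(\mathbf 1_{t\in J_i})_i$ takes at most $4s+1$ values. So the contribution of this term lies in $R$ times the convex hull of those vectors and their negatives. By (A3), its Rad is $O(Rs^{3/4})$.

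For the third term, set $g_i=0$ when $t\notin J_i$. Put $r_i=\rho(v_i,z)$, let $\bar r$ be the mean of the $r_i$, and put $\theta=s^{-\gamma/3}$. The two Lipschitz properties give

$$|g_i(x)|\le2\min\{\rho(x,z),r_i\}.$$

We claim that

$$\mathbb E\sup_x\Big[\sum_i\chi_ig_i(x)-\theta s\,\rho(x,z)\Big]\le(4C+5)\,\theta s\bar r. \tag{2}$$

This is clear if $\bar r=0$. The bracket vanishes at $z$, and is nonpositive when $\rho(x,z)\ge2\bar r/\theta$. We may therefore assume $\rho(x,z)\le2\bar r/\theta$.

Put $R'=4\bar r/\theta^2$. At most $\theta^2s/4$ indices have $r_i>R'$, and together they contribute at most $\theta s\bar r$. By thinness and (A2), the others contribute at most

$$(C+1)R's^{1-\gamma}=4(C+1)\theta s\bar r .$$

This proves (2).

Finally, choose a near-maximizing map for each of the $2^s$ sign vectors, and integrate (2) over $t$. Both $\int\bar r\,d\nu$ and $\int\rho_t(x_t,z_t)\,d\nu$ are at most $R$. The third term thus has Rad at most $(4C+6)\theta sR$. ∎

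### 3. Diagrams and subdivisions

**Lemma B.2.** Let $\mathcal X$ be the set of subdivisions with at most $q$ pairs per diagram, and $\mathcal V$ the set of input subdivisions. The functions

$$\psi_\mu(x,v)=\min\{d(x,v)+\mu,\ \beta\|x\|\},\qquad\mu\in\mathbb R,$$

are thin for the distance $d$, with common constants.

*Proof.* We first show that $W$ is thin between diagrams with at most $q$ pairs and diagrams with at most $p$ pairs.

Describe the first diagram $y$ by $2q$ real variables, padding it with diagonal points. Then $W(y,v_i)^2$ is the minimum of at most $(p+1)^q$ quadratic polynomials, one for each partial matching. On the relevant ball, $W(y,v_i)\in[0,2R]$.

Round these $s$ values down to multiples of $R/s$. The result is determined by the signs of at most $s(2s+1)(p+1)^q$ quadratic polynomials. By (A7), the logarithm of the number of rounded vectors is $O(q^2\ln(p+1)+q\ln 2s)$. Facts (A1) and (A3) give $\operatorname{Rad}\le CRs^{3/4}$.

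Lemma B.1 on $[0,1]$ now bounds the integral part of $d$. The temporal part is a 1-Lipschitz function of $a\tau$, which ranges over an interval of length $2R$. Facts (A2) and (A5) bound it, so $d$ is thin.

The norm $\|x\|$ also ranges over an interval of length $2R$. Applying (A5) to the minimum completes the proof. ∎

### 4. One window

**Lemma B.3.** Fix a window. Let $\mathcal X$ consist of the clean sequences with start times in it, and $\mathcal V$ of the restrictions of the inputs to it. Then $c$ is thin, with constants independent of the window.

*Proof.* An empty input contributes the common coordinate $c(X,\text{empty})\le2R$, which (A2) handles. Discard the empty inputs and call the others $V_1,\dots,V_s$. After doubling $R$, we may assume

$$c(X,V_i)\le R,\qquad c(V_1,V_i)\le R$$

for every $i$ and every $X$ under consideration.

Put $\sigma=R/(\beta\delta w)$, so that $\sigma w\le CR$. An assignment of cost at most $R$ leaves at most $\sigma$ subdivisions unmatched. It therefore shifts indices by at most $\sigma$.

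**Step 1: comparison at equal indices.** The *variation* of a sequence is the sum of the $d$-distances between consecutive terms. Split the window into $m$ intervals of length $w/a$. Regularity bounds the variation of each $V_i$ by

$$m\Lambda w+2m\Lambda w+mw\le Cw .$$

The three terms account for the $m$ intervals, the jumps between them, and the temporal cost.

Extend each $V_i$ to all integer indices by repeating its end terms, and write $z_t=v_{1,t}$. For any sequence $(v_t)$ and integer shifts $|\theta_t|\le e$,

$$\sum_td(v_t,v_{t+\theta_t})\le2e\cdot\text{variation}(v), \tag{3}$$

since each consecutive difference is counted at most $2e$ times.

For any $Y\in\mathcal X$ with $c(Y,V_1)\le R$, we have

$$\sum_{t\le|Y|}d(y_t,z_t)\le CR. \tag{4}$$

Indeed, matched terms are bounded by their assignment costs and (3). For an unmatched term, $d(y_t,z_t)\le\|y_t\|+\Lambda w+mw\le C\|y_t\|$. Inequality (4) applies to $X$ and to each $V_i$.

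**Step 2: cuts.** Fix $\xi\in(0,1]$ and one input $V=V_i$. Split $V$ greedily into $M\le C/\xi$ consecutive blocks of variation at most $\xi w$, with ends $0=b_0<\dots<b_M=|V|$. Put

$$h=\max\{1,\lfloor\xi^2\sigma\rfloor\},\qquad\ell^*=h\lfloor|X|/h\rfloor .$$

Call $0=\ell_0\le\dots\le\ell_M=\ell^*$ *admissible* if every $\ell_j$ is a multiple of $h$ and $|\ell_j-b_j|\le2\sigma$. Each cut, including $\ell^*$, has $O(\xi^{-2})$ possible values.

Let $\mathrm{tail}(X)=\beta\sum_{t>\ell^*}\|x_t\|$. This quantity is common to all inputs, and is at most $R+(h-1)\Lambda w\le CR$.

Admissible cuts split the first $\ell^*$ terms of $X$ into blocks $Y_j$. Write $U_j$ for the blocks of $V$. We claim that

$$c(X,V)\le\mathrm{tail}(X)+\min_{\text{cuts}}\sum_jc(Y_j,U_j)\le c(X,V)+C\xi R. \tag{5}$$

The first inequality follows by concatenation. For the second, an optimal assignment induces cuts within $\sigma$ of the $b_j$, the last one being $|X|$. Round them down to multiples of $h$. At most $M(h-1)\le M\xi^2\sigma$ terms of $X$ change block or enter the tail. By (1), unmatching each of them costs at most $2\Lambda w$.

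**Step 3: one block.** Let $Y=(y_1,\dots,y_{\ell'})$ and $U=(u_1,\dots,u_{b'})$ be corresponding blocks, so that $|\ell'-b'|\le4\sigma$. Put $u_t=u_{b'}$ for $t>b'$. Round $\beta\|u_1\|$ up to a multiple $\omega$ of $\xi^2w$. For $A\subset\{1,\dots,\ell'\}$ with $|A|\le b'$, define

$$\Phi(A)=\sum_{t\in A}d(y_t,u_t)+\beta\sum_{t\notin A}\|y_t\|+\omega(b'-|A|).$$

Every such $A$ is the domain of an assignment, which leaves $e=\ell'+b'-2|A|$ terms unmatched. By (3) and the Lipschitz property of the norm, the cost of any assignment with domain $A$ differs from $\Phi(A)$ by at most $4e\xi w$. Both quantities are at least $e\beta\delta w$. Hence $c(Y,U)$ and $\min_A\Phi(A)$ are within a factor $1+C\xi$ of each other.

The polytope $\{\lambda\in[0,1]^{\ell'}:\sum_t\lambda_t\le b'\}$ is integral. Dualizing its cardinality constraint, with multiplier $\mu+\omega$, gives

$$\min_A\Phi(A)=\max_{\mu\ge-\omega}\Big[\sum_{t=1}^{\ell'}\psi_\mu(y_t,u_t)-\mu b'\Big]. \tag{6}$$

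The bracket has slope at most $\ell'-b'\le4\sigma$ in $\mu$. It is nonincreasing for $\mu\ge\Lambda w$, where every $\psi_\mu(y_t,u_t)$ equals $\beta\|y_t\|$. Rounding a maximizer down, we may restrict $\mu$ to the multiples of $\xi^2w$ in $[-\omega,\Lambda w]$. This loses at most $4\sigma\xi^2w$ per block, hence at most $C\xi R$ in total.

Let $\hat c_i(X)$ be the minimum, over admissible cuts, of the sum of these restricted maxima. We have shown that

$$|c(X,V_i)-\mathrm{tail}(X)-\hat c_i(X)|\le C\xi R. \tag{7}$$

**Step 4: the statistics.** Fix $\ell^*$. Then $\hat c_i$ is a $(C/\xi)$-Lipschitz function, for the maximum norm, of the sums in (6). Each sum is specified by a block, two cuts and $\mu$, so there are at most $C\xi^{-7}$ of them. Number them so that equally numbered sums use the same $\mu$ for all inputs, adding empty sums where needed.

Fix one number. The corresponding sum for input $i$ has the form $\sum_{t\in J_i}\psi_\mu(x_t,v'_{i,t})$, where $J_i$ is an interval of indices. Set $v'_{i,t}=z_t$ outside $J_i$.

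Inside $J_i$, we have $v'_{i,t}=v_{i,t+\theta}$ for one shift $|\theta|\le2\sigma$, except at no more than $4\sigma$ indices. Also, at most $\sigma$ indices $t\le\ell^*$ exceed $|V_i|$. Any two input subdivisions in the window are within distance $Cw$. With (3) and (4), this gives

$$\sum_{t\le\ell^*}d(v'_{i,t},z_t)\le CR .$$

Inequality (4) gives the same bound for $(x_t)$. Lemmas B.1 and B.2 therefore bound the Rad of this sum by $CRs^{1-\gamma}$.

**Step 5: conclusion.** For fixed $\ell^*$, fact (A5) gives $\operatorname{Rad}(\hat c_i)\le C\xi^{-8}Rs^{1-\gamma}$. By (7), $|\hat c_i|\le CR$. Apply (A4) to the $O(\xi^{-2})$ values of $\ell^*$, and (A2) to the tail. We obtain

$$\operatorname{Rad}(c(X,V_i))_i\le C\xi Rs+C\xi^{-10}Rs^{1-\gamma}.$$

Taking $\xi=s^{-\gamma/11}$ proves the lemma. ∎

### 5. The sampling theorem

*Proof of Theorem III.3.* Condition on the sample, and call its members $V_1,\dots,V_s$. By Lemma III.2, both $\tilde c(X,Z)$ and $\tilde c(V_i,Z)$ are at most $2R$. Apply Lemma B.1 with $d\nu=dt/L$, $J_i=\mathbb R$, and the window spaces of Lemma B.3. This gives

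$$\operatorname{Rad}(\tilde c(X,V_i))_i\le CRs^{1-\gamma}.$$

Since $c(X,V_i)\le2R$, replacing $\tilde c$ by $c$ adds at most $2\delta Rs$. Squaring is $4R$-Lipschitz on $[0,2R]$, so (A5) yields

$$\operatorname{Rad}(c(X,V_i)^2)_i\le4\sqrt2\,(2\delta+Cs^{-\gamma})R^2s .$$

Apply (A6) with $B=4R^2$, and use $32\sqrt2<46$. ∎

### 6. Geodesic descent

*Proof of Proposition IV.1.* For $\lambda\in[0,1]^N$, let $X_\lambda$ have $N$ subdivisions, the $j$-th starting at $j\Delta$ with constant diagram $\{(0,10+\lambda_j)\}$. Let $V_i$ correspond to the $i$-th unit vector. These inputs are distinct and $(7,2)$-regular.

Let $\lambda$ be a probability vector. The identity assignment from $X_\lambda$ to $V_i$ costs $2(1-\lambda_i)$. Any other assignment leaves at least two subdivisions unmatched and costs at least 14. The optimal matchings between diagrams are also unique, and match the two off-diagonal points.

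The geodesic of [1] moves all matched subdivisions with a common parameter, so it interpolates linearly in $\lambda$. Every iterate is therefore of the form $X_\lambda$ for a probability vector $\lambda$. By convexity,

$$\mathcal E(X_\lambda)=\frac4N\sum_i(1-\lambda_i)^2\ge4(1-1/N)^2 .$$

On the other hand, $0<\mathcal E^*\le\mathcal E(X_0)=1$. ∎

### 7. Few inputs

*Proof of Lemma IV.2.* Call the inputs $V_1,\dots,V_s$, and put $b=\max_ic(V_1,V_i)$. If $b=0$, return $V_1$. Otherwise, the infimum $b^*$ of the Euclidean norm of $(c(X,V_i))_i$ lies in $[b/2,\sqrt s\,b]$. Put $B=2\sqrt s\,b$, and let $g$ be a sufficiently small constant multiple of $\delta b/(s^{3/2}n)$.

Take a candidate $X$ whose cost vector has norm at most $b^*+\delta b/4\le B$, and fix optimal assignments to the inputs. Remove the subdivisions that are matched to no input. At most $sn$ remain.

Consider one of them, $x=(\tau,f)$, matched to $v_i$ for $i\in J\ne\emptyset$. Apart from the temporal term, it contributes the average over $u$ of the vector with entries

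$$W(f(u),v_i)\quad(i\in J),\qquad\beta W(f(u),\varnothing)\quad(i\notin J).$$

We discretize $x$, raising each entry by $O(g)$.

**Values.** Fix one partner $v$. Then $W(v,v_i)\le2B$ for $i\in J$. If some index lies outside $J$, then also $\beta\|v\|\le2B$. Consequently, when $W(f(u),v)>4B/\beta$, replacing $f(u)$ by $v$ increases no entry. After this replacement, every entry is at most $6B/\beta$.

Fix optimal matchings of $f(u)$ with the $v_i$, and remove the pairs that go to the diagonal in all of them. At most $sp$ pairs remain, each within $6B/\beta$ of an input pair. Round their births down and their deaths up to multiples of $g/\sqrt{2sp}$. This moves the diagram by at most $g$.

**Steps.** By Carathéodory's theorem, the average vector is a convex combination of the vectors of at most $s+1$ of these diagrams. Round the weights to multiples of $1/\lceil sB/(\beta g)\rceil$, keeping their sum equal to 1. Use them as the step lengths of a new function $f$. Each entry changes by $O(g)$.

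**Start times.** If $\tau_j$ is the $j$-th start time, then $\tau_j-j\Delta$ is nondecreasing. Round it down to a multiple of $g/a$. This preserves the spacing condition and adds at most $g$ to each temporal cost. The new start time is within $(B+g)/a$ of an input start time.

All resulting subdivisions belong to an explicit list of size $(nps/(\beta\delta))^{O(s^2p)}$.

**Dynamic program.** A state records a prefix of each input, the last start time used, and a vector of accumulated costs. Each cost is a multiple of $g$ in $[0,2B]$. A transition does one of the following:

- it leaves the next subdivision of one input unmatched;
- it appends a listed subdivision, respecting the spacing, and matches it to the next subdivisions of a nonempty set of inputs.

Transition costs are rounded up to multiples of $g$. Every transition advances a prefix, so a path has at most $sn$ transitions. Among the reachable states that exhaust all inputs, choose one whose cost vector has least norm, and return its candidate.

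Recorded costs bound true distances from above. The discretized $X$ gives a path whose cost vector has norm at most

$$b^*+\delta b/4+O(s^{3/2}ng)\le(1+\delta)b^* .$$

The numbers of states and transitions satisfy the stated bound. ∎

### 8. The approximation scheme

*Proof of Theorem IV.3.* The triangle inequality gives $\mathbb E\,r^2\le4\mathcal E^*$. So $r^2\le16\mathcal E^*$ with probability at least $3/4$. Assume this, and assume $r>0$, since otherwise $Z$ is optimal. Note that $\mathcal E^*\le r^2$.

For any multiset $S'$ of inputs, Minkowski's inequality gives

$$c(X,Z)\le\sqrt{\mathcal E_{S'}(X)}+\sqrt{\mathcal E_{S'}(Z)}. \tag{8}$$

By Lemma III.1, there is a clean $X^*$ with $\mathcal E(X^*)\le(1+\eta)\mathcal E^*$. By (8), $c(X^*,Z)\le3r$.

Lemmas III.1 and IV.2 give $\mathcal E_S(\hat X)\le(1+\eta)\inf\mathcal E_S$. Since $\mathcal E_S(Z)\le r^2/\eta^2$, inequality (8) gives $c(\hat X,Z)\le R$, where $R=3r/\eta$.

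By Theorem III.3, the expected uniform error on this ball is at most $47\delta R^2\le\eta r^2/8$. With conditional probability at least $7/8$, the error is therefore at most $\eta r^2$. In that case,

$$\mathcal E_I(\hat X)\le(1+\eta)\mathcal E_I(X^*)+3\eta r^2. \tag{9}$$

At most $\eta^2N$ inputs lie outside $I$, and their values $r_i$ sum to at most $\eta rN$. In particular, $|I|\ge N/2$, so $\mathcal E_I(X^*)\le4r^2$ and $\mathcal E_I(Z)\le2r^2$. By (9), $\mathcal E_I(\hat X)\le8r^2$, and (8) then gives $c(\hat X,Z)\le5r$.

Thus $c(\hat X,X^*)\le8r$, and every input satisfies

$$c(\hat X,V_i)^2-c(X^*,V_i)^2\le8r(2r_i+8r).$$

Summed over the inputs outside $I$, this is at most $48\eta r^2N$. Combining with (9),

$$\mathcal E(\hat X)\le(1+\eta)\mathcal E(X^*)+51\eta r^2\le(1+820\eta)\mathcal E^* .$$

The total failure probability is at most $1/4+1/8$. Step (i) takes time $O(Nn^2p^3)$, using the dynamic program of [1] and a cubic assignment algorithm. Lemma IV.2 bounds the remaining time. ∎

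### 9. Applications

*Proof of Theorem V.1.* Apply step (iii) to each of the at most $N^s$ multisets of $s$ inputs. Add the inputs themselves to the resulting list.

Every nonempty subset of the inputs is $(w,\Lambda)$-regular. The algorithm succeeds on it with positive probability, so the list contains a $(1+\varepsilon)$-approximate barycenter of that subset. This applies in particular to each cluster of an optimal partition. Evaluate all $K$-tuples from the list and return the best. ∎

*Proof of Theorem V.2.* Properties of diagrams were used in three places.

**Cleaning.** The truncation step is omitted.

**Thinness of $W$.** Translate $z$ to the origin, so that $|x|\le R$ and $|v_i|\le R$. The squared distances

$$y_i=|x|^2-2\langle x,v_i\rangle+|v_i|^2$$

have Rad at most $3R^2\sqrt s$, by (A2) and the bound $\mathbb E|\sum_i\chi_iv_i|\le R\sqrt s$. The function $\sqrt{\max\{y,\theta^2R^2\}}$ is $1/(2\theta R)$-Lipschitz and lies within $\theta R$ of $\sqrt y$. With $\theta=s^{-1/4}$, facts (A1) and (A5) give $\operatorname{Rad}(|x-v_i|)_i=O(Rs^{3/4})$.

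**Discretization of values.** In Lemma IV.2, project $f(u)$ onto the linear span of its partners. This increases neither its norm nor its distances to them. The span has dimension at most $s$, and the projection remains within $4B/\beta$ of $v$. Round it to a lattice of step $g/\sqrt s$ in that span. There are at most $(n+1)^s$ choices of partners, so the size of the list does not depend on $D$.

The other arguments are unchanged. ∎
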